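\documentclass{article}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the exact a priori measure of sets of sequences\\
random with respect to a parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $I_\theta$ be the set of $P_\theta$-random sequences, where $P_\theta$ is a
computable family with an effectively strictly consistent estimator. V'yugin
proved that Levin's a priori measure of $I_\theta$ is positive exactly when
$\theta$ is computable. We find this measure up to a constant factor. For the
Bernoulli family, and for every such family of positive distributions, it is
$2^{-K'(\theta)}$, where $K'(\theta)$ is the least prefix complexity, relative to
the halting problem, of an ordinary program for $\theta$.

Without the estimator, the theorem fails already for independent trials. We
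construct a sequence of independent coins which a probabilistic machine simulates
exactly, with success probability close to $1$, although none of its random
sequences is Turing equivalent to a sequence random for a computable measure. We
also find the exact limit on how far the biases of such coins can be from
computable sequences.
\end{abstract}

\section{Introduction}

We determine how far V'yugin's theorems~\cite{Vyu08} on parametric families of
probability distributions can be strengthened.

In his terminology, a set $A$ of infinite sequences has ``empirical meaning'' when
its a priori measure $\bar M(A)$ is positive, that is, when some probabilistic
machine produces an element of $A$ with positive probability. Let $I_\theta$ be the
set of $P_\theta$-random sequences. Theorem~1 of~\cite{Vyu08} says that, for a
family with an effectively strictly consistent estimator, $\bar M(I_\theta)>0$
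exactly when $\theta$ is computable. Theorem~4 of~\cite{Vyu08} says that the
Bernoulli sequences with non-stochastic parameters, taken together, have positive
a priori measure.

Our Theorem~\ref{th-1} gives matching upper and lower bounds. For families of
positive distributions, $\bar M(I_\theta)$ equals $2^{-K'(\theta)}$ up to a factor
independent of $\theta$. Here $K'(\theta)$ is the number of bits needed to specify
a program for $\theta$ to someone who can solve the halting problem; the program
itself has no oracle. The halting problem cannot be removed from this formula: no
computable function of $\lceil 1/\bar M(I_\theta)\rceil$ bounds the length of the
shortest program for $\theta$. Theorem~\ref{th-2} gives matching bounds for all
Borel sets of parameters.

The closest earlier result is due to Durand, Shen and Vereshchagin~\cite{DSV} (see
also~\cite{Ver19}). If almost all prefixes of a sequence have complexity at most $k$
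given their length, then one program of length $2k+O(1)$ computes almost all of
them, and the factor $2$ is unavoidable. That approach leads from
$\bar M(I_\theta)\ge 2^{-k}$ to $K'(\theta)\le 2k+O(\log k)$. Theorem~\ref{th-1}
has neither the factor $2$ nor the logarithm. For finite objects, the connection
between limit probabilities and the halting problem was found by
Muchnik~\cite{Muc87}. We borrow from~\cite{BMSV} the scheme of trying all candidates
in turn and accepting them with the help of the oracle.

Next we drop the estimator and consider independent trials with probabilities
$p_1,p_2,\dots$ of success. In view of Kakutani's theorem~\cite{Kak48}, the natural
extension of V'yugin's theorem would say that such a model has empirical meaning
only if $\sum(p_i-q_i)^2<\infty$ for some computable sequence $q$.
Theorem~\ref{th-3} shows that even $p_i-q_i\to0$ may be impossible, and gives the
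exact rate. A model with empirical meaning can, for all large $k$, keep asymptotic
distance at least $\epsilon_k$ from every sequence with a $k$-bit program if and
only if $\sum 2^k\epsilon_k<\infty$.

Theorem~\ref{th-4}, proved in Appendix~\ref{app}, says that no sequence random for
our model is Turing equivalent to a stochastic sequence. It has long been known that
such sequences can be generated by probabilistic machines (V'yugin~\cite{Vyu82};
see the survey~\cite{HP}). Turing degrees of Bernoulli sequences were studied by
Porter~\cite{Por19}. With identical coins, however, a machine can escape the
stochastic degrees only by mixing uncountably many parameters. With different
coins, one prespecified distribution is enough.

\section{Preliminaries}\label{prel}

We keep the notation of~\cite{Vyu08}. The sets of finite and infinite binary
sequences are $\Xi$ and $\Omega$, the length of $x$ is $l(x)$, the $n$-bit prefix of
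$\omega$ is $\omega^n$, and the interval $\Gamma_x$ consists of the infinite
extensions of $x$. Finite unions of intervals are called {\it simple sets}. The
uniform measure is $L$, and $0'$ is the halting problem. Standard facts on
complexity and randomness can be found in~\cite{SUV}.

A {\it probabilistic machine} is a computable operation $F$ applied to a {\it seed}
$\alpha\in\Omega$ distributed according to $L$. Its output may be finite. The
function $Q(x)=L\{\alpha:x\subseteq F(\alpha)\}$ is a lower semicomputable
semimeasure. The associated measure
$$
\bar Q(x)=\inf_n\sum_{l(y)=n,\ x\subseteq y}Q(y)\qquad(n\ge l(x))
$$
satisfies $\bar Q(A)=L\{\alpha:F(\alpha)\in A\}$ for all Borel $A\subseteq\Omega$.
The a priori semimeasure $M$ is obtained in this way from a machine which we denote
by $U$. For every machine $F$ there is a constant $c_F$ such that
\begin{equation}\label{univ}
L\{\alpha:F(\alpha)\in A\}\le c_F\bar M(A)
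\end{equation}
for all Borel $A$ (see~\cite{ZL} and \cite[Section~3]{HP}).

Randomness means Martin-L\"of randomness. When the measure depends on a parameter,
tests may use the parameter as an oracle. If $\omega$ is $P$-random, then for some
$c$
\begin{equation}\label{def}
M(\omega^n)\le cP(\omega^n)\quad\mbox{for all }n.
\end{equation}
If (\ref{def}) holds with the same $c$ for all $\omega$ in a Borel set $A$, then
\begin{equation}\label{ac}
\bar M(A)\le cP(A).
\end{equation}
To see this, cover $A$ by disjoint intervals which meet $A$ and have total
$P$-measure close to $P(A)$. In particular, the restriction of $\bar M$ to the
$P$-random sequences is absolutely continuous with respect to $P$; this is Lemma~1
of~\cite{Vyu08}.

A sequence is {\it stochastic} if it is random for some computable probability
measure. Every noncomputable stochastic sequence is Turing equivalent to an
$L$-random one (Levin and Zvonkin, Kautz; see \cite[Theorem~2.4]{HP}).

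Let the program $e$ enumerate open intervals with rational ends, and let $J_e$ be
the part of $[0,1]$ which they do not cover. Such sets are {\it effectively closed}.
We call $e$ {\it a program for} $\theta$ if $J_e=\{\theta\}$. By compactness, these
programs can be effectively translated to and from programs that compute $\theta$
with any given precision. Put
$$
K(\theta)=\min\{K(e):J_e=\{\theta\}\},\qquad
K'(\theta)=\min\{K^{0'}(e):J_e=\{\theta\}\},
$$
where $K$ is prefix complexity and $K^{0'}$ is its relativization. Both quantities
are infinite for noncomputable $\theta$.

By compactness again, $0'$ decides whether finitely many effectively closed sets
have a common point. Hence $0'$ enumerates those $e$ for which $J_e$ has at least
two points: it looks for two disjoint closed rational intervals meeting $J_e$.

A {\it list} is a finite or infinite $0'$-enumerable sequence of pairs $(e_i,w_i)$,
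where the {\it weights} $w_i$ are positive rational numbers with a finite sum. By
the relativized coding theorem, for every list there is a constant $c$ such that for
all $e$
\begin{equation}\label{coding}
\sum_{i:\,e_i=e}w_i\le c\,2^{-K^{0'}(e)}.
\end{equation}

\section{The a priori measure for a parametric family}

Let $P_\theta$, $\theta\in[0,1]$, be probability distributions such that
$P_\theta(x)$ is a computable function of $x$ and $\theta$. A computable estimator
$\hat\theta:\Xi\to[0,1]$ is {\it effectively strictly consistent} if, for some
computable function $N$,
$$
P_\theta\Bigl\{\omega:\sup_{n\ge N(\epsilon,\delta)}
|\hat\theta(\omega^n)-\theta|>\epsilon\Bigr\}\le\delta
$$
for all $\theta$ and all positive rational $\epsilon,\delta$. A distribution $P$ is
{\it positive} if $P(x)>0$ for all $x$.

\begin{theorem}\label{th-1}
For every computable family $P_\theta$ with an effectively strictly consistent
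estimator there is a constant $c$ such that
$$
\bar M(I_\theta)\le c\,2^{-K'(\theta)}
$$
for all $\theta$, and $\bar M(I_\theta)\ge c^{-1}2^{-K'(\theta)}$ for all $\theta$
such that $P_\theta$ is positive.
\end{theorem}
For the Bernoulli family both bounds hold on all of $[0,1]$, since the two endpoints
affect only the constant.

\medskip\noindent
{\it Proof}. We begin with the lower bound. Our machine splits its seed into a
sequence $\beta$ and an independent supply of uniformly distributed reals. Its
{\it guess} at time $t$ is the result, if any, of $t$ steps of the optimal
self-delimiting oracle machine reading $\beta$. The oracle is replaced by the part
of $0'$ enumerated in $t$ steps.

In parallel, the machine extends its current output $x$. It treats the current guess
as a program for a number $\eta$, takes a fresh uniform $u\in[0,1]$, and compares
$uP_\eta(x)$ with $P_\eta(x1)$. It prints $1$ if the first number is smaller, prints
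$0$ if it is larger, and repeats. When the guess changes, an unfinished comparison
is dropped.

Let $e$ be a program for $\theta$ with $K^{0'}(e)=K'(\theta)$. With probability
$2^{-K'(\theta)}$, the sequence $\beta$ begins with a fixed shortest description of
$e$. Then the guess equals $e$ from some time on, and this time depends only on
$\beta$. Let $x$ be the output at that time. Since $P_\theta(x)>0$, the conditional
distribution of the final output, given $\beta$ and $x$, is
$P_\theta(\,\cdot\,|\Gamma_x)$. So the output belongs to $I_\theta$ almost surely,
and (\ref{univ}) gives the lower bound.

For the upper bound we construct a list in which the programs for each $\theta$ have
total weight at least a constant times $\bar M(I_\theta)$. Inequality (\ref{coding})
is then not enough, because $0'$ cannot tell whether two programs compute the same
number. The following lemma overcomes this.

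\begin{lemma}\label{merge}
For a list $(e_i,w_i)$, let $w(\theta)$ be the sum of $w_i$ over all $i$ such that
$e_i$ is a program for $\theta$. Then $w(\theta)\le c\,2^{-K'(\theta)}$, where $c$
does not depend on $\theta$.
\end{lemma}
{\it Proof}. Write $D_i=J_{e_i}$, and let $w(S)$ be the total weight of a set $S$ of
indices. We may discard the empty sets $D_i$. We may also assume that the list is
infinite, by inserting copies of $[0,1]$ with summable weights. Call $i$ {\it false}
if $D_i$ has at least two points. We use $0'$ to produce a second list.

At stage $n$, continue the enumeration of false indices for at least one step. Go on
until the indices $i\le n$ not yet found to be false split into {\it groups} with
two properties: the sets in one group have a common point, and sets from different
groups are disjoint. This condition is $0'$-decidable, and it holds at the latest
when all false $i\le n$ have been found.

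An index is {\it used} if it belongs to a group accepted at an earlier stage. Accept
each group $S$ whose unused indices have weight at least $w(S)/2$. For each accepted
$S$, output a program for the set $\bigcap_{i\in S}D_i$ with the weight $w(S)$. An
index is unused in at most one accepted group, so the new weights sum to at most
$2\sum_iw_i$.

Suppose that $a=w(\theta)>0$, and let $T=\{i:D_i=\{\theta\}\}$. At each stage
$n\ge\min T$, all elements of $T$ up to $n$ lie in one group $S_n$. The intersection
of this group is $\{\theta\}$, and its other elements are false. Every false index
is eventually found and $\sum_i w_i<\infty$. Hence for some large $n$
$$
w(S_n\cap T)>3a/4,\qquad w(S_n\setminus T)<a/8.
$$
If $S_n$ is accepted, a program for $\theta$ receives weight greater than $3a/4$.
Otherwise the used elements of $S_n$ have weight greater than $3a/8$, so the used
elements of $T$ have weight greater than $a/4$. All of them belong to the last
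accepted group $S_m$ with $m<n$. In both cases a single program for $\theta$
receives weight greater than $a/4$, and (\ref{coding}) applies. $\triangle$

\medskip
We return to the theorem. For $j\ge1$ put $N_j=N(2^{-j-1},2^{-j})$, and let $t_j(x)$
be a computable rational approximation of $\hat\theta(x)$ to within $2^{-j-1}$. The
set
$$
\{\omega:|t_j(\omega^{N_j})-\theta|>2^{-j}\}
$$
is effectively open relative to $\theta$, uniformly in $j$, and has
$P_\theta$-measure at most $2^{-j}$. By the effective Borel--Cantelli lemma, a
sequence from $I_\theta$ lies in only finitely many of these sets.

For a seed $\alpha$, put $r_j(\alpha)=t_j(U(\alpha)^{N_j})$; this is undefined if
$U$ prints fewer than $N_j$ bits. Let $A_\theta$ be the set of seeds for which all
$r_j(\alpha)$ are defined and $|r_j(\alpha)-\theta|\le2^{-j}$ for almost all $j$. We
have shown that $U(\alpha)\in I_\theta$ implies $\alpha\in A_\theta$. Thus
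$\bar M(I_\theta)\le L(A_\theta)$.

We say that $\alpha$ {\it $s$-rejects} a number $\eta$ if, for some $j\ge s$, the
value $r_j(\alpha)$ is defined and $|r_j(\alpha)-\eta|>2^{-j}$. This is an
effectively open property of the pair $(\alpha,\eta)$. Hence, for a nonempty simple
set $V$ and $s\ge1$, the set
$$
D(V,s)=\bigl\{\eta\in[0,1]:
L\{\alpha\in V:\alpha\ s\mbox{-rejects }\eta\}\le L(V)/8\bigr\}
$$
is effectively closed, uniformly in $V$ and $s$. Call $(V,s)$ a {\it candidate} if
$D(V,s)$ is nonempty; this is $0'$-decidable. The {\it core} of a candidate is
$$
C(V,s)=\{\alpha\in V:\alpha\ s\mbox{-rejects no point of }D(V,s)\}.
$$

The numbers not $s$-rejected by a given seed form an interval. So a seed from $V$ is
in the core whenever it $s$-rejects neither the least nor the greatest point of
$D(V,s)$. Therefore
\begin{equation}\label{core}
L(C(V,s))\ge\frac34L(V).
\end{equation}
A seed $\alpha\in V$ is outside the core if and only if, for some $j\ge s$, the value
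$r_j(\alpha)$ is defined and $D(V,s)$ meets a closed rational interval disjoint from
$[r_j(\alpha)-2^{-j},r_j(\alpha)+2^{-j}]$. Consequently, using $0'$ we can compute
simple sets $V\supseteq C^1(V,s)\supseteq C^2(V,s)\supseteq\cdots$ whose
intersection is the core.

Using $0'$, examine the candidates in an order in which each occurs infinitely often.
Denote the accepted ones by $(V_i,s_i)$, and their sets by $D_i$, $C_i$, $C_i^n$.
The candidate $(V,s)$ examined at step $n$ is {\it accepted} if
\begin{equation}\label{accept}
L\Bigl(V\cap\bigcup_iC_i^n\Bigr)\le\frac12L(V),
\end{equation}
where the union is over the candidates accepted earlier. By (\ref{core}) and
(\ref{accept}), the part of the new core outside all earlier cores has measure at
least $L(V)/4$. Hence $\sum_iL(V_i)\le4$, and the programs for the sets $D_i$, with
weights $L(V_i)$, form a list.

In particular, each candidate is accepted only finitely often, so (\ref{accept})
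fails for it at infinitely many steps. Also, $\sum_iL(C_i^n\setminus C_i)\to0$ as
$n\to\infty$, by dominated convergence. It follows that every candidate $(V,s)$
satisfies
\begin{equation}\label{half}
L\Bigl(V\cap\bigcup_iC_i\Bigr)\ge\frac12L(V),
\end{equation}
where the union is now over all accepted candidates.

Suppose that $a=L(A_\theta)>0$. For large $s$, the set $B$ of seeds from $A_\theta$
that do not $s$-reject $\theta$ has measure greater than $a/2$. Approximate $B$ by a
simple set $V$ with $L(V)>a/2$ and $L(V\setminus B)\le L(V)/8$. Then
$\theta\in D(V,s)$, so $(V,s)$ is a candidate. By (\ref{half}),
$$
L\Bigl(A_\theta\cap\bigcup_iC_i\Bigr)\ge\frac38L(V)>\frac{3a}{16}.
$$
A seed from $A_\theta$ $s_i$-rejects every number other than $\theta$. So
$D_i=\{\theta\}$ whenever $C_i$ meets $A_\theta$. Thus our list has
$w(\theta)>3a/16\ge3\bar M(I_\theta)/16$, and Lemma~\ref{merge} completes the proof.
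$\triangle$

\medskip
It follows that $\bar M(I_\theta)$ is the same, up to a constant factor, for all
families of positive distributions covered by the theorem. It also follows that
V'yugin's theorem cannot be supplemented with an effective bound on the size of the
program. (An analogous fact for complexities of prefixes is proved in~\cite{DSV}.)

\begin{corollary}
Consider the Bernoulli family. For every total $0'$-computable function $h$ on the
positive integers there are a constant $c$ and rational numbers $\theta_k$ such that
$\bar M(I_{\theta_k})\ge1/(ck^2)$ and $K(\theta_k)>h(k)$ for all $k$.
\end{corollary}
{\it Proof}. Given $k$, use $0'$ to find all $e$ with $K(e)\le h(k)$; there are at
most $2^{h(k)}$ of them. Take $2^{h(k)}+1$ distinct rational numbers in $(0,1)$. For
each such $e$, if $J_e$ contains exactly one of these numbers, mark that number. Let
$\theta_k$ be the first unmarked number. Then $K(\theta_k)>h(k)$, while
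$K'(\theta_k)\le2\log_2k+O(1)$. $\triangle$

\medskip
We now turn to sets of parameters. A {\it probabilistic program} enumerates open
rational intervals using a random seed. It {\it generates} $\theta$ if $\theta$ is
the only point of $[0,1]$ left uncovered. Let $\pi_e(\Theta)$ be the probability that
the probabilistic program $e$ generates an element of $\Theta$, and put
$$
\pi'(\Theta)=\sum_e2^{-K^{0'}(e)}\pi_e(\Theta).
$$

\begin{theorem}\label{th-2}
Under the hypothesis of Theorem~\ref{th-1}, there is a constant $c$ such that
$\bar M(\bigcup_{\theta\in\Theta}I_\theta)\le c\,\pi'(\Theta)$ for all Borel
$\Theta\subseteq[0,1]$. If $P_\theta$ is positive for all $\theta\in\Theta$, then
also $\bar M(\bigcup_{\theta\in\Theta}I_\theta)\ge c^{-1}\pi'(\Theta)$.
\end{theorem}
{\it Proof}. The union is a Borel set, since $\theta=\lim_jt_j(\omega^{N_j})$ for
$\omega\in I_\theta$.

For the lower bound, take the machine from Theorem~\ref{th-1} and let it run its
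guess as a probabilistic program on one more independent seed $\gamma$. Suppose that
$\beta$ begins with a shortest description of $e$, and that $e$ generates some
$\theta\in\Theta$ from $\gamma$. Then, as before, the output is almost surely in
$I_\theta$. These events are disjoint for different $e$, and their probabilities sum
to at least $\pi'(\Theta)$.

For the upper bound, let $E_s$ be the set of seeds that leave at least one point of
$[0,1]$ not $s$-rejected, and let $E_0=\emptyset$. These sets increase with $s$ and,
by compactness, are uniformly effectively closed. Using $0'$, find simple sets
$W_s\supseteq E_s$ with $L(W_s\setminus E_s)\le2^{-s}$. Split each effectively open
set $W_s\setminus E_{s-1}$ into disjoint intervals $\Gamma_x$. We obtain a
$0'$-enumerable set of pairs $(x,s)$ with
$$
\sum_{(x,s)}2^{-l(x)}\le\sum_{s\ge1}\bigl(L(E_s\setminus E_{s-1})+2^{-s}\bigr)\le2.
$$

Let $e(x,s)$ be the probabilistic program which, on the seed $\gamma$, covers exactly
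the numbers $s$-rejected by $x\gamma$. A seed $\alpha\in A_\theta$ belongs to some
$E_s\setminus E_{s-1}$, and hence to $\Gamma_x$ for one of our pairs $(x,s)$. The
only point which it does not $s$-reject is $\theta$. So, by (\ref{coding}),
$$
\bar M\Bigl(\bigcup_{\theta\in\Theta}I_\theta\Bigr)
\le\sum_{(x,s)}2^{-l(x)}\pi_{e(x,s)}(\Theta)\le c\,\pi'(\Theta).\quad\triangle
$$

Theorem~4 of~\cite{Vyu08} is proved by generating a parameter and tossing the
corresponding coin. By Theorem~\ref{th-2}, no other method can give empirical meaning
to any further set of parameters.

\section{Randomness with respect to independent trials}

For a sequence $p=(p_1,p_2,\dots)$ in $[0,1]$, let $B_p$ be the distribution under
which the bits are independent and $\omega_i=1$ with probability $p_i$. Let $I_p$ be
the set of $B_p$-random sequences. Each $p_i$ is used only once, so this family has no
consistent estimator.

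Fix an optimal numbering $\varphi_e$, $e\in\Xi$, of the partial computable functions
from positive integers to rational numbers. Optimality means that for every partial
computable $g$ there is $u\in\Xi$ with $\varphi_{uy}(i)=g(y,i)$ for all $y$ and $i$.
We measure the distance from $p$ to the computable sequences by
$$
\Delta_k(p)=\min\Bigl\{\limsup_{i\to\infty}|p_i-\varphi_e(i)|:
l(e)\le k,\ \varphi_e\mbox{ is total}\Bigr\},
$$
with $\min\emptyset=\infty$. If $p_i-q_i\to0$ for some computable $q$, then
$\Delta_k(p)=0$ for all large $k$.

\begin{theorem}\label{th-3}
Let $1\ge\epsilon_0\ge\epsilon_1\ge\cdots$ be a computable sequence of positive
rational numbers.
\begin{itemize}
\item[(i)] Let $\bar M(I_p)>0$. Then $\Delta_k(p)=O(2^{-k})$ as $k\to\infty$. If
$\sum_k2^k\epsilon_k=\infty$, then $\Delta_k(p)<\epsilon_k$ for infinitely many $k$.
\item[(ii)] Let $\epsilon=2\sum_k2^k\epsilon_k\le1/2$. Then there is a sequence $p$
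with $|p_i-1/2|\le\epsilon/2$ for all $i$ and $\Delta_k(p)\ge\epsilon_k$ for all $k$,
together with a probabilistic machine that simulates it. The output of this machine
is infinite with probability at least $1-\epsilon$ and, conditionally on being
infinite, has distribution exactly $B_p$.
\end{itemize}
Consequently, a sequence $p$ with $\bar M(I_p)>0$ and $\Delta_k(p)\ge\epsilon_k$ for
almost all $k$ exists if and only if $\sum_k2^k\epsilon_k<\infty$.
\end{theorem}
In (ii) we delay a small amount of probability while waiting for a computation. This
idea comes from V'yugin's network flows~\cite{Vyu82,Vyu08}. The covering argument in
(i) is the one Martin-L\"of used for complexity oscillations~\cite{ML71}.

\medskip\noindent
{\it Proof}. We start with (ii). Split the positive integers computably into infinite
sets $H_e$, $e\in\Xi$. The first {\it mark} of $e$ is $\min H_e$. If $i$ is a mark of
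$e$ and $\varphi_e(i)$ halts in exactly $t$ steps, the next mark of $e$ is the least
element of $H_e$ greater than $i+t$. If $\varphi_e(i)$ does not halt, then $i$ is the
last mark of $e$, and we call it {\it open}. The set of marks is decidable: to test
$n\in H_e$, follow the marks of $e$, running each computation for at most $n$ steps.

If $i$ is a mark of $e$ which is not open, put
$$
p_i=\left\{\begin{array}{ll}
1/2+\epsilon_{l(e)}&\mbox{if }\varphi_e(i)\le1/2,\\
1/2-\epsilon_{l(e)}&\mbox{if }\varphi_e(i)>1/2.
\end{array}\right.
$$
For all other $i$ put $p_i=1/2$. Then $|p_i-1/2|\le\epsilon_0\le\epsilon/2$. If
$\varphi_e$ is total, then $e$ has infinitely many marks, and
$|p_i-\varphi_e(i)|\ge\epsilon_{l(e)}$ at each of them. Hence
$\Delta_k(p)\ge\epsilon_k$.

The machine prints its bits in order, using independent random choices. If $i$ is not
a mark, it tosses a fair coin. If $i$ is a mark of $e$, then with probability
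$1-2\epsilon_{l(e)}$ it again tosses a fair coin. With probability $2\epsilon_{l(e)}$
it waits for the value $\varphi_e(i)$, and prints $1$ if this value is at most $1/2$
and $0$ otherwise.

At a position which is not an open mark, the machine prints $1$ with probability
$p_i$ and $0$ with probability $1-p_i$. At an open mark of $e$ it prints each bit with
probability $\frac12(1-2\epsilon_{l(e)})$, and otherwise waits forever. So its
semimeasure is
$$
Q(x)=B_p(x)\prod_e(1-2\epsilon_{l(e)}),
$$
where the product is over those $e$ that have an open mark $i\le l(x)$. Each $e$ has
at most one open mark, and $\sum_e2\epsilon_{l(e)}=\epsilon$. Therefore
\begin{equation}\label{exact}
Q\le B_p,\qquad \bar Q=\kappa B_p\quad\mbox{with }\kappa\ge1-\epsilon\ge1/2.
\end{equation}
This proves (ii). For (i) we need a lemma.

\begin{lemma}\label{median}
If $\bar M(I_p)>0$, there are a real number $z\in(0.9,1]$ and a partial computable
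function $q(r,i)$ with the following property. For every rational $r\in[1/2,z)$, the
value $q(r,i)$ is defined for all $i$, and
$\limsup_i|q(r,i)-p_i|\le10(z-r)$.
\end{lemma}
{\it Proof}. By the Lebesgue density theorem, there is $y\in\Xi$ such that the
semimeasure $S$ of the machine $\alpha\mapsto U(y\alpha)$ has $\bar S(I_p)>0.9$. Put
$z=\bar S(\Omega)$. The sums $z_i=\sum_{l(x)=i}S(x)$ decrease to $z$.

Given $r$ and $i$, enumerate $S$ from below until we have rational numbers
$0\le s(x)\le S(x)$, for $l(x)=i$, whose sum exceeds $r$. To each $x$ of length $i-1$
assign the weight $v(x)=s(x0)+s(x1)$ and, if $v(x)>0$, the value $s(x1)/v(x)$. Let
$q(r,i)$ be a weighted median of these values.

Fix $r$ and let $i\to\infty$. Both $s$ and $\bar S$ are at most $S$, so
\begin{equation}\label{tv}
\sum_{l(x)=i}|s(x)-\bar S(x)|\le(z_i-r)+(z_i-z)=z-r+o(1).
\end{equation}
By (\ref{univ}) and (\ref{ac}), the restriction of $\bar S$ to $I_p$ has a density $f$
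with respect to $B_p$. Choose functions $f_i$ of the first $i-1$ bits with
$\|f-f_i\|\to0$ in $L^1(B_p)$. Choose also sets $G_i$ of strings of length $i-1$ such
that the symmetric difference of $I_p$ and $\bar G_i=\bigcup_{x\in G_i}\Gamma_x$ has
$\bar S$-measure $o(1)$.

By independence, $\int_{\Gamma_x}(\omega_i-p_i)f_i\,dB_p=0$ whenever $l(x)=i-1$. Hence
$$
\sum_{x\in G_i}|\bar S(x1)-p_i\bar S(x)|
\le\|f-f_i\|+\bar S(\bar G_i\setminus I_p)=o(1).
$$
Since $s(x1)-p_iv(x)=(1-p_i)s(x1)-p_is(x0)$, this and (\ref{tv}) give
$$
\sum_{x\in G_i}|s(x1)-p_iv(x)|\le z-r+o(1).
$$
So the strings of $G_i$ whose values differ from $p_i$ by more than $10(z-r)$ have
weight at most $0.1+o(1)$. The strings outside $G_i$ have weight at most
$\bar S(\Omega\setminus\bar G_i)+z_i-z\le0.1+o(1)$. The total weight exceeds $1/2$.
For large $i$, therefore, more than half of it is carried by values within $10(z-r)$
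of $p_i$, and the median is within this distance too. $\triangle$

\medskip
Take for $r$ the largest multiple of $2^{-k}$ less than $z$. It is specified by $k$
bits, so $\Delta_{k+O(1)}(p)\le10\cdot2^{-k}$. This is the first assertion of (i).

Now let $\sum_k2^k\epsilon_k=\infty$, and fix a large integer $d$. Starting from $0$,
place adjacent intervals of the form $(a,b]$ on the real line. For $k=d,d+1,\dots$ in
turn, place $2^{k-d}$ intervals of length $\epsilon_k/20$, named by the strings of
length $k-d$. They cover the positive half-line. Hence, for infinitely many $k$, one of
the intervals $(a,a+\epsilon_k/20]$ placed for $k$ contains a point $z+m$ with $m$ an
integer.

For such an interval, $r=a-m$ satisfies $1/2\le z-\epsilon_k/20\le r<z\le1$. So $r$ is
the fractional part of $a$, and it can be computed from $d$ and the name of the
interval. Thus $q(r,\cdot)$ has a program of length at most $k-d+2\log_2d+O(1)$, which
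is at most $k$ if $d$ is large enough. By Lemma~\ref{median},
$\Delta_k(p)\le\epsilon_k/2$. This proves (i).

Finally, if the series converges, apply (ii) to the sequence
$\min(\epsilon_k,\epsilon_m)$ with $m$ large. By (\ref{univ}) and (\ref{exact}), the
resulting $p$ has $\bar M(I_p)>0$. $\triangle$

\medskip
The model constructed in (ii) has empirical meaning. The next theorem shows that no
computable measure, and in particular no Bayesian mixture with a computable prior,
accounts for any of its random sequences, even after a reversible recoding.

\begin{theorem}\label{th-4}
Let $p$ be the sequence constructed in the proof of Theorem~\ref{th-3}(ii). Then no
element of $I_p$ is Turing equivalent to a stochastic sequence.
\end{theorem}
The proof is given in Appendix~\ref{app}.

The sequences constructed in the appendix of~\cite{Vyu08} do not even compute
$L$-random sequences. Theorem~\ref{th-4} cannot be strengthened in this way. Indeed,
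let all $p_i$ lie in $[1/4,3/4]$, and take the parities of consecutive blocks of lengths
$1,2,3,\dots$. Their joint distribution is at most $\prod_k(1+2^{-k})$ times $L$. So
this operation maps every element of $I_p$ to an $L$-random sequence.

\appendix

\section{Proof of Theorem~\ref{th-4}}\label{app}

We show that a Turing equivalence would allow us to compute numbers $q_i$ with
$q_i-p_i\to0$. This is impossible, since $\Delta_k(p)>0$ for all $k$. Throughout, $Q$
is the semimeasure from (\ref{exact}). Recall that $1/4\le p_i\le3/4$.

\begin{lemma}\label{null}
Every $\Pi^0_2$ set that meets $I_p$ has positive $B_p$-measure.
\end{lemma}
{\it Proof}. First, $p$ computes $0'$. Given $n$, find $e$ such that $\varphi_e$ is
total if $n\in0'$ and nowhere defined otherwise. At the first mark $i$ of $e$, the
number $|p_i-1/2|$ is $\epsilon_{l(e)}$ in the first case and $0$ in the second.

Let $G_1\supseteq G_2\supseteq\cdots$ be uniformly effectively open sets whose
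intersection is $B_p$-null. The number $\bar Q(G_n)$ is the uniform measure of a
$\Pi^0_2$ set of seeds. So it is upper semicomputable relative to $0'$, uniformly in
$n$. By (\ref{exact}), it tends to $0$. Using $p$, we can therefore find $n_m$ with
$\bar Q(G_{n_m})<2^{-m-1}$, and then $B_p(G_{n_m})<2^{-m}$. These sets form a
Martin-L\"of test relative to $p$ which covers $\bigcap_nG_n$. $\triangle$

\medskip
Suppose that $\omega_*\in I_p$ is Turing equivalent to a stochastic sequence. Since
$B_p$ has no atoms, $\omega_*$ is not computable. So there are an $L$-random $\alpha_*$
and computable operations $\Phi,\Psi$ with $\Phi(\omega_*)=\alpha_*$ and
$\Psi(\alpha_*)=\omega_*$.

Consider the pairs of infinite sequences $(\alpha,\omega)$ such that
$$
\Phi(\omega)=\alpha,\quad\Psi(\alpha)=\omega,\quad
M(\alpha^n)\le c2^{-n},\quad M(\omega^n)\le cQ(\omega^n)\quad\mbox{for all }n.
$$
By (\ref{def}) and (\ref{exact}), we can choose the integer $c$ so that
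$(\alpha_*,\omega_*)$ is such a pair. Let $Y$ and $Z$ be the sets of first and second
components of these pairs. Then $\Psi$ is a bijection from $Y$ to $Z$ with inverse
$\Phi$. Both sets are $\Pi^0_2$, because a non-strict inequality between lower
semicomputable numbers is a $\Pi^0_2$ condition.

By Lemma~\ref{null}, $B_p(Z)>0$. Our machine followed by $\Phi$ therefore produces an
element of $Y$ with positive probability. By (\ref{univ}) and (\ref{ac}), $L(Y)>0$. Fix
a rational $r$ with $0<r<L(Y)$.

Write $Y$ as the intersection of uniformly effectively open sets. Modify $\Psi$ so that
it withholds its $n$th bit until the seed is found in the $n$th of these sets. This
changes nothing on $Y$, and now $\Psi(\alpha)$ is infinite only for $\alpha\in Y$. So the
open sets $O_i=\{\alpha:l(\Psi(\alpha))\ge i\}$ decrease to $Y$, and
\begin{equation}\label{stall}
L(O_i\setminus Y)\to0.
\end{equation}

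Let $\nu(A)=L\{\alpha\in Y:\Psi(\alpha)\in A\}$. By (\ref{univ}), (\ref{ac}) and
$Q\le B_p$, we have $\nu(A)\le c_\Psi\bar M(A\cap Z)\le c_\Psi cB_p(A)$. Hence $\nu$ has
a density $f$ with respect to $B_p$, and we take $f=0$ outside $Z$.

Let $\sigma_i$ invert the $i$th bit. It changes $B_p$-measures by a factor of at most
$3$. Approximating $f$ in $L^1(B_p)$ by functions of finitely many bits, we obtain
\begin{equation}\label{flip}
\|f-f\circ\sigma_i\|\to0.
\end{equation}
Put $T_i=\Phi\circ\sigma_i\circ\Psi$ and
$Y_i=\{\alpha\in Y:\sigma_i\Psi(\alpha)\in Z\}$. For $\alpha\in Y_i$ we have
$T_i\alpha\in Y_i$ and $\Psi(T_i\alpha)=\sigma_i\Psi(\alpha)$. Since $f\circ\sigma_i$
vanishes outside $\sigma_iZ$,
\begin{equation}\label{Yi}
L(Y\setminus Y_i)=\nu(Z\setminus\sigma_iZ)\le\|f-f\circ\sigma_i\|\to0.
\end{equation}

\medskip\noindent
{\bf Construction.} Given $i$, search for simple sets $W\subseteq V$ such that
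\begin{itemize}
\item[1)] $V\subseteq O_i$, $L(V)>r$ and $L(V\setminus W)<1/i$;
\item[2)] for every $\alpha\in W$, the output $T_i\alpha$ has a finite prefix $y$ with
$\Gamma_y\subseteq V$.
\end{itemize}
By compactness, these conditions are enumerable. When such sets are found, compute the
rational number
$$
q_i=\frac{L\{\alpha\in V:\Psi(\alpha)_i=1\}}{L(V)}.
$$

\begin{lemma}\label{halts}
The search succeeds for all sufficiently large $i$.
\end{lemma}
{\it Proof}. By (\ref{Yi}), $L(Y_i)>r$ for large $i$. Let $L_i$ be the image under $T_i$
of the restriction of $L$ to $Y_i$; it is concentrated on $Y_i$. Since $Y_i$ is contained
in the open set $O_i$, it can be approximated arbitrarily well, in the finite measure
$L+L_i$, by simple sets $V\subseteq O_i$. Choose one with $L(V)>r$ and
$$
L(V\setminus Y_i)+L_i(Y_i\setminus V)<1/i.
$$
Let $O$ be the open set of those $\alpha\in V$ that have the property in 2). A point of
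$V\setminus O$ either lies outside $Y_i$ or is sent by $T_i$ to $Y_i\setminus V$. Hence
$L(V\setminus O)<1/i$, and a large enough simple set $W\subseteq O$ satisfies 1) and 2).
$\triangle$

\begin{lemma}\label{conv}
We have $q_i-p_i\to0$.
\end{lemma}
{\it Proof}. Let $V,W$ be the sets found for $i$. Put
$$
A=\Psi(V\cap Y)=\{\omega\in Z:\Phi(\omega)\in V\},\qquad A'=A\cap\sigma_iA.
$$
If $\alpha\in W\cap Y_i$, then $T_i\alpha\in V\cap Y$. So both $\Psi(\alpha)$ and
$\sigma_i\Psi(\alpha)$ lie in $A$, that is, $\Psi(\alpha)\in A'$. Since $\Psi$ is injective
on $Y$, condition 1) and (\ref{Yi}) give
$$
\nu(A\setminus A')\le L(V\setminus W)+L(Y\setminus Y_i)\to0.
$$

Let $g=(f+f\circ\sigma_i)/2$. By (\ref{stall}) and the injectivity of $\Psi$ on $Y$,
$$
L(V)(q_i-p_i)=\int_V(\Psi(\alpha)_i-p_i)\,dL
=\int_A(\omega_i-p_i)f\,dB_p+o(1).
$$
By the bound on $\nu(A\setminus A')$ and (\ref{flip}), the right side equals
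$$
\int_{A'}(\omega_i-p_i)g\,dB_p+o(1).
$$
Both $A'$ and $g$ are invariant under $\sigma_i$, so they do not depend on $\omega_i$. By
independence, the last integral is $0$. Since $L(V)>r$, the lemma follows. $\triangle$

\medskip
Put $q_i=0$ for the finitely many $i$ at which the search fails. By Lemmas~\ref{halts}
and~\ref{conv}, $q$ is a computable sequence with $q_i-p_i\to0$. This contradicts
$\Delta_k(p)\ge\epsilon_k>0$ for all $k$, and proves Theorem~\ref{th-4}. $\triangle$

\end{document}
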